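# The price of forgetting: sharp delay bounds for model-free change-point detection with recursive averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of detecting a change between two unknown distributions when only a few recursive averages of the data may be kept, as in the NEWMA algorithm of Keriven, Garreau and Poli. We determine what this restriction costs in detection delay as false alarms become rare. With a new alarm rule, two exponential averages detect every change of Kullback–Leibler divergence at least $I$ within $\kappa\approx1.621$ times the delay that an oracle needs at divergence $I$. No choice of features, norm or forgetting factors improves this universal constant. When the divergence is only known up to a factor $R$, $k$ averages bring the ratio down to $1+O((1+\log R)/k)$, and this order is optimal. For weak changes measured by the Maximum Mean Discrepancy of any bounded kernel, the optimal excess delay is equivalent to $(1+\log R)/(\pi^2k)$. The lower bound holds for all linear recursions with a convex no-alarm region, including time-varying ones, and exponential forgetting attains it.

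## 1 Introduction

An online change-point detector should react quickly when the distribution of a stream changes, and rarely otherwise. On a small device it should also avoid storing the stream. Keriven, Garreau and Poli [1] proposed a simple way to do so without knowing either distribution. Their algorithm, NEWMA, maintains two Exponentially Weighted Moving Averages (EWMA) of a feature map $\Psi$,
$$z_t=(1-\Lambda)z_{t-1}+\Lambda\Psi(x_t),\qquad z'_t=(1-\lambda)z'_{t-1}+\lambda\Psi(x_t),$$
and raises an alarm when $\|z_t-z'_t\|$ is large. They left open the optimal forgetting factors, the choice of the time scale, and a false-alarm analysis free of the in-control distribution.

Behind these questions lies a more basic one: *how much is lost by keeping recursive averages instead of the data?* In this paper we answer it, to first order, for arbitrary distributions.

### 1.1 Framework: false alarms, delay and linear detectors

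The samples are independent and take values in a Borel subset $\mathcal X$ of a Euclidean space, with at least two points. Under $\mathbb P_\nu$, the first $\nu$ samples have law $P$ and the later ones have law $Q$. We write $Pf=\mathbb E_Pf$.

A **detector** is a family of rules indexed by a parameter $L$. Each rule has a settling time $n=n_L$, and decides from $x_1,\dots,x_t$ whether to flag $t$. We require that, for all large $L$,
$$\mathbb P(t\text{ is flagged})\le e^{-L}\quad\text{for all }t\ge n\text{ and every i.i.d. stream.}\tag{1}$$
If flags before time $n$ are ignored, the mean time to a false alarm is at least $e^L/2$. The **delay constant** is
$$\mathcal T(P,Q)=\inf\Big\{T:\ \inf_{\nu\ge n}\mathbb P_\nu\big(\text{some }t\in(\nu,\nu+TL]\text{ is flagged}\big)\xrightarrow[L\to\infty]{}1\Big\}.$$

A detector is **linear with $k$ registers** if it maintains
$$\mathbf z_t=\mathbf A_t\mathbf z_{t-1}+\mathbf b_t\Psi(x_t)\in\mathcal H^k\tag{2}$$
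and flags $t$ when $\mathbf z_t$ lies outside a convex set $\mathcal C_t$. Here $\Psi$ maps into a real vector space $\mathcal H$, and $\mathbf A_t\in\mathbb R^{k\times k}$, $\mathbf b_t\in\mathbb R^k$, $\mathbf z_0$ and $\mathcal C_t$ are deterministic. All of these may depend on $L$.

This class contains NEWMA with any features and any norm, banks of EWMA charts, and norm-based comparisons of sums over $k$ blocks of samples. Some restriction on $\mathcal C_t$ is needed, since one exact EWMA with $\Lambda>1/2$ encodes the whole past of a binary stream.

### 1.2 Methods with prior knowledge

Every detector obeys the information bound of Lorden and Lai [2, 3],
$$\mathcal T(P,Q)\ge 1/\mathrm{KL}(Q\|P).\tag{3}$$
This remains true if (1) is only required under $P$, and the CUSUM rule, which knows $P$ and $Q$, then attains it.

For the EWMA chart [4], the classical comparison concerns a Gaussian mean shift with known parameters. The best forgetting factor multiplies the optimal delay by $\min_x x/(2(1-e^{-x})^2)\approx1.228$ [5, 6].

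### 1.3 Methods without prior knowledge

Recent model-free procedures attain (3) [7, 8], but they rank each sample against the past or aggregate over all candidate change times.

Methods with little memory are usually analysed through $d_\Psi(P,Q)=\|P\Psi-Q\Psi\|$, which is a Maximum Mean Discrepancy (MMD) when $\mathcal H$ is a Hilbert space [9]. Kalinke and Gavioli-Akilagun [10] obtain a delay that is minimax in MMD up to logarithmic factors, using logarithmically many windows. Such guarantees cannot be compared with (3), because the MMD can be arbitrarily small at a fixed divergence.

### 1.4 Contributions and outline of the paper

Throughout, $R\ge1$ measures the uncertainty on the size of the change, and $\ell=1+\log R$.

In Sec. 3, we keep the two averages of NEWMA and replace the norm by a divergence adapted to exponential weights. The threshold is explicit and distribution-free. The delay is within a factor $\kappa\approx1.621$ of the oracle for all distributions at the target divergence, and $\kappa$ is the best possible constant (Theorem 3).

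In Sec. 4, we show that $k$ forgetting factors give the ratio $1+O(\ell/k)$, with histograms or with random features (Theorem 5). For the MMD we find the exact asymptotics $1+\ell/(\pi^2k)$ (Theorem 6).

In Sec. 5, we give the matching lower bound for all linear detectors (Theorem 8). Proofs are in the appendices.

## 2 Related Work

The closest results on EWMA charts are those of Novikov [5] and Srivastava and Wu [6]. The exponential moment computation in App. B.2 is of the kind used in [5]. Later work treats exponential data [11], maximises over the forgetting factor [12], runs several charts in parallel [13], or optimises linear filters numerically [14]. To our knowledge, neither a bound valid for all pairs of distributions nor the optimal dependence on the number of averages was known.

Comparing a histogram with a reference through a divergence goes back to Hoeffding [15]. Binning was used for change detection in [16], and Shekhar and Ramdas [17] raise an alarm when two confidence sets become disjoint. Our first algorithm borrows from these ideas. Its new ingredient is Prop. 1.

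The order of rational $L^2$ approximation of delay systems was studied by Glover, Lam and Partington [18]. Related limits for linear recurrent networks appear in [19], and geometrically spaced decay rates are advocated in [20, 21]. We need a sharp constant over a range of window lengths, and a converse that applies to detectors. In that converse, treating the largest coefficients of a Rademacher sum separately follows Montgomery-Smith [22].

Data-dependent forgetting factors [23] and the adaptive threshold of [1] are not linear in the sense of (2). Our lower bounds do not apply to them.

## 3 Proposed algorithm

### 3.1 A divergence for exponential weights

Define
$$\varphi(y)=e^y-1-y,\qquad h(r)=r\log r-r+1,\qquad G(f)=\int_0^1\varphi(fs)\,\frac{ds}{s},$$
and let $G^*(y)=\sup_f\{fy-G(f)\}$. For probability vectors $p,q\in\mathbb R^m$, set
$$D(q\|p)=\sup_{f\in\mathbb R^m}\sum_a\big[f_a(q_a-p_a)-p_aG(f_a)\big].\tag{4}$$
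This function is jointly convex. For positive $p$ it equals $\sum_ap_aG^*(q_a/p_a-1)$, whereas $\mathrm{KL}(q\|p)=\sum_ap_ah(q_a/p_a)$.

After a change, an EWMA has only moved part of the way from $P$ to $Q$. The next result compares the evidence carried by this partial move with the full divergence.

**Proposition 1 (Comparison with the KL divergence).** *The equation $G^*(-c)=c$ has a unique solution $c\in(0,1)$, and*
$$G^*(\gamma(r-1))\ge\gamma\,h(r)\qquad\text{for all }r\ge0\text{ and }c\le\gamma<1 .$$
*Moreover, $\gamma\mapsto-\log(1-\gamma)/G^*(-\gamma)$ is decreasing on $(0,1)$.*

We set
$$\kappa=\frac{-\log(1-c)}{c}.$$
Numerically, $c\approx0.653$ and $\kappa\approx1.621$.

### 3.2 The algorithm and its threshold

Take a partition of $\mathcal X$ into $m$ cells, and let $\Psi(x)$ be the indicator vector of the cell of $x$. Given a target divergence $I>0$ and a settling time $n$, put
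$$\Lambda=\frac{cI}{L},\qquad\lambda=\frac1{\sqrt{nL}},\qquad\delta=\sqrt{m\lambda}+\sqrt{2\lambda(L+1)}+2(1-\lambda)^n,\qquad\tau=\frac{\Lambda(\bar L+m)}{1-\Lambda},$$
where $\bar L$ is the least positive integer with $\bar L\ge L+1+m\log(2\bar L+2)$.

> **Algorithm 1.** Start from any probability vector $z_0=z'_0$. For $t=1,2,\dots$:
> 1. Update $z_t$ and $z'_t$ as in NEWMA.
> 2. Compute $S_t=\min\{D(q\|p):\|q-z_t\|_1\le\delta,\ \|p-z'_t\|_1\le\delta\}$.
> 3. Flag $t$ if $t\ge n$ and $S_t>\tau$.

Step 2 is a convex program, and $S_t$ is convex in $(z_t,z'_t)$. The algorithm is therefore linear with two registers.

**Proposition 2 (Distribution-free threshold).** *Assume $\lambda\le\Lambda<1$. If the last $n$ samples are i.i.d., then $\mathbb P(S_t>\tau)\le e^{-L}$, whatever their law and whatever came before.*

In particular, the algorithm needs no restart after a change.

### 3.3 Choice of the forgetting factors $\Lambda$ and $\lambda$

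In all our upper bounds, $n/L\to\infty$ as slowly as one likes, and $\lambda=(nL)^{-1/2}$. Thus $\lambda L\to0$ and $\lambda n\to\infty$.

**Theorem 3 (The price of two forgetting factors).** *Let $I>0$.*

*(i) Run Algorithm 1 with partitions that are nested as $L$ grows, generate the Borel sets, and satisfy $m\log L=o(L)$. Then*
$$\mathcal T(P,Q)\le\kappa/I\qquad\text{for all }P,Q\text{ with }\mathrm{KL}(Q\|P)\ge I.$$

*(ii) Assume $I\le1/3$. Consider any linear detector whose registers are two EWMAs, with arbitrary features and forgetting factors in $(0,1)$, possibly depending on $L$. Then*
$$\sup_{\mathrm{KL}(Q\|P)\ge I}\mathcal T(P,Q)\ge\frac{\kappa}{(1+3I)\,I}.$$

Letting $I\to0$ shows that no smaller constant can replace $\kappa$ in (i).

The constant balances two extreme changes. The appearance of a previously negligible event calls for slow forgetting, and the disappearance of an event calls for fast forgetting. Prop. 1 says that no other change is harder.

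The proof of (ii) also shows that the supremum is infinite unless $\lambda L\to0$ and $\Lambda$ is of exact order $1/L$. Hence no design with bounded $\Lambda/\lambda$ is within any constant factor of the oracle.

## 4 Choice of $\Psi$ and of several forgetting factors

### 4.1 Random features and changes of unknown size

Call a sequence of bounded measurable features $\psi_1,\psi_2,\dots$ **rich** if the uniform closure of its span is an algebra that contains the constants and generates the Borel sets. The cells of nested generating partitions form a rich sequence.

On a compact $\mathcal X$, Random Fourier Features [24] with Gaussian frequencies are almost surely rich. Indeed the frequencies are dense, so the closure is $C(\mathcal X)$ by the Stone–Weierstrass theorem.

**Proposition 4 (What a bank of averages can detect).** *Let $a_1,\dots,a_{k-1}>0$ and $V=\operatorname{span}\{s\mapsto e^{-a_js}\}$. Let $\Psi$ consist of the first $m_L$ terms of a rich sequence, where $m_L\to\infty$. There is a linear detector, built on the EWMAs of $\Psi$ with factors $1-e^{-a_j/L}$ and $\lambda$, with the following property. If $T,\theta>0$ satisfy*
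$$\sup_{g\in V}\Big\{(r-1)\int_0^Tg-\int_0^\infty\varphi(g)\Big\}\ge\theta\,h(r)\quad\text{for all }r\ge0,\tag{5}$$
*then $\mathcal T(P,Q)\le T$ whenever $\theta\,\mathrm{KL}(Q\|P)>1$.*

For $k=2$ and $a_1=cI$, the left side of (5) is $G^*(\gamma(r-1))/(cI)$ with $\gamma=1-e^{-cIT}$. By Prop. 1, the constant $\kappa$ is thus also attained with the random features used in [1].

With more registers, we combine the averages linearly before thresholding them.

**Theorem 5 (The price of $k$ forgetting factors).** *There is an absolute constant $C$ such that the following holds for all $R\ge1$ and $k\ge C\ell$.*

*(i) For every $I>0$ and every rich sequence, a linear detector built on at most $k$ EWMAs satisfies*
$$\mathcal T(P,Q)\le\frac{1+C\ell/k}{\mathrm{KL}(Q\|P)}\qquad\text{whenever }I\le\mathrm{KL}(Q\|P)\le RI.$$

*(ii) If $I$ is small enough, no linear detector with $k$ registers satisfies this bound with $C\ell/k$ replaced by $\ell/(Ck)$.*

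No bound on the likelihood ratio is assumed.

### 4.2 Maximum Mean Discrepancy

Let $\Psi$ now be a fixed bounded measurable map into a separable Hilbert space, scaled so that $\sup_{x,x'}\|\Psi(x)-\Psi(x')\|=2$.

Apply (3) to distributions on two nearly diametral points. It shows that, as $\Delta\to0$, no detector can guarantee a delay constant below $(1-o(1))\,2/\Delta^2$ for all changes with $d_\Psi=\Delta$.

For $0<\Delta_0\le2$, let $\varepsilon_k(\Delta_0)$ be the infimum of the $\varepsilon\ge0$ for which some linear detector with $k$ registers satisfies
$$\mathcal T(P,Q)\le(1+\varepsilon)\frac{2}{d_\Psi(P,Q)^2}\qquad\text{whenever }\frac{\Delta_0^2}{R}\le d_\Psi(P,Q)^2\le\Delta_0^2 .$$

**Theorem 6 (Sharp excess delay).** *Fix $R\ge1$. As $k\to\infty$, both $\sup_{\Delta_0}\varepsilon_k(\Delta_0)$ and $\liminf_{\Delta_0\to0}\varepsilon_k(\Delta_0)$ are equivalent to*
$$\frac{1+\log R}{\pi^2k}.$$
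*The upper bound is attained by a time-invariant recursion on $\Psi$ itself, with complex conjugate forgetting factors. With ordinary EWMAs at geometrically spaced rates, plus one slow average, it holds with $\ell/\pi^2$ replaced by*
$$C_R=\inf_{M>0}\frac{\log R+2M}{\pi\int_{-M}^M\operatorname{sech}}\,.$$

We have $C_1=1/\pi$, and taking $M=\log\log R$ gives $C_R\sim\ell/\pi^2$ as $R\to\infty$. Over a wide range of change sizes, a geometric bank of ordinary EWMAs is therefore asymptotically the best linear memory, constant included.

The upper bounds rest on an approximation result. Consider a finite set of rates $a_j\in\mathbb C$ with positive real parts, closed under conjugation. Let $V$ be the space of real functions in the span of the $e^{-a_js}$, and let $E(T)$ be the squared distance in $L^2(0,\infty)$ from $\mathbf 1_{[0,T]}$ to $V$.

**Proposition 7 (Approximating all windows at once).** *The function $E$ is nondecreasing. Fix $R\ge1$ and $\eta\in(0,1)$. For all large $k$, there is a set of at most $k-1$ rates such that*
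$$E((1+\eta)u)\le(1+8\eta)\frac{\ell}{\pi^2k}\,u\qquad\text{for all }u\in[1,R].$$
*For each $M>0$, the same holds for real geometric rates, with $\ell/\pi^2$ replaced by $(\log R+2M)/(\pi\int_{-M}^M\operatorname{sech})$.*

## 5 A lower bound for all linear recursions

Let $P$ be uniform on two points, and let $Q_\Delta$ give them masses $(1\pm\Delta)/2$. Then
$$\Delta^2/2\le\mathrm{KL}(Q_\Delta\|P)\le\Delta^2/(2(1-\Delta^2)).\tag{6}$$

**Theorem 8 (No linear recursion does better).** *Let $k,B\ge1$ be integers, let $R\ge1$, and assume*
$$0\le\varepsilon<\frac{\ell\,e^{-\ell/B}}{\pi^2(k+B)}.$$
*If $\Delta_0$ is small enough, no linear detector with $k$ registers satisfies $\mathcal T(P,Q_\Delta)\le(1+\varepsilon)\,2/\Delta^2$ for all $\Delta\in[\Delta_0/\sqrt R,\Delta_0]$. This holds even if (1) is only required under $P$.*

The proof shows that an early alarm forces the weights of the recursion to approximate a rectangular window outside a small set. A recursion cannot recover what it has discarded, so a single $k$-dimensional space must approximate windows of all lengths. Singular values then give the bound.

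## 6 Conclusion and outlooks

Two recursive averages lose at most a factor $1.621$ against an oracle, whatever the distributions. With $k$ averages the loss is of order $(1+\log R)/k$, and for the MMD no linear recursion improves on exponential forgetting as $k\to\infty$.

The delay results are first-order statements for fixed $(P,Q)$ as $L\to\infty$. We have not studied their speed of convergence, which for the KL bounds depends on how well the features represent the change, nor the practical behaviour of the algorithms. The exact constant in Theorem 5 remains open, as does the optimality of $C_R$ among real forgetting factors at finite $R$.

## A Proofs of Theorems 3 and 8

Both lower bounds use a two-point sample space, coded by two real numbers. There $\Psi$ is affine, so $\mathbf z_t$ is an affine function of $k$ inner products $\langle w^1,x\rangle,\dots,\langle w^k,x\rangle$ with the path $x=(x_1,\dots,x_t)$. The weights are
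$$(w^1_i,\dots,w^k_i)^\top=\mathbf A_t\cdots\mathbf A_{i+1}\mathbf b_i .$$
Let $W_t\subset\mathbb R^t$ be the span of $w^1,\dots,w^k$. For $t\ge t_0$, the restriction of $W_t$ to the first $t_0$ coordinates lies in $W_{t_0}$. In this appendix, $\|\cdot\|$ is the Euclidean norm.

**Lemma 9 (Half-spaces of alarms).** *If the path $x$ is flagged at time $t$, there is $w\in W_t$ such that every path $y$ with $\langle w,y\rangle\ge\langle w,x\rangle$ is flagged at time $t$.*

*Proof.* The points $(\langle w^j,y\rangle)_j$ of the finitely many unflagged paths have a compact, possibly empty, convex hull, which is mapped into $\mathcal C_t$. The point of $x$ lies outside this hull and can be strictly separated from it. ∎

**Lemma 10 (Change of measure).** *Let $\mathbb P_0$ and $\mathbb P_1$ be products of two-point laws with all masses at least $\eta$, and let $K=\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. If $\mathbb P_1(\mathcal E)\ge1/2$, then $\mathbb P_0(\mathcal E)\ge\frac14e^{-K-C_\eta\sqrt K}$.*

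*Proof.* The variance of the log-likelihood ratio is at most a constant times the sum of the squared differences of the parameters. By Pinsker's inequality it is $O_\eta(K)$. By Chebyshev's inequality, the log-likelihood ratio is at most $K+C_\eta\sqrt K$ with $\mathbb P_1$-probability at least $3/4$. Intersect this event with $\mathcal E$. ∎

### A.1 Upper bound for two forgetting factors (Theorem 3 (i))

Prop. 2 gives (1). Under our assumptions $\delta\to0$ and $\bar L\sim L$, so $\tau\to cI$.

Fix $T>\kappa/I$, so that $\gamma=1-e^{-cIT}>c$. Take $t=\nu+\lfloor TL\rfloor$, and let $f$ be constant on the cells of one fixed partition of the sequence. Viewing $z_t$ and $z'_t$ as measures, (4) gives
$$S_t\ge z_tf-z'_tf-z'_tG(f)-(2\|f\|_\infty+\|G(f)\|_\infty)\,\delta .$$
The variances of these averages tend to zero. Hence the right side converges in probability, uniformly in $\nu\ge n$, to $\gamma(Q-P)f-PG(f)$.

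By Prop. 1, the supremum of this limit over such $f$ is at least $\gamma$ times the KL divergence on that partition. It is infinite if some cell is charged by $Q$ only. For a fine enough partition it therefore exceeds $cI$, by Fact C.3. So $t$ is flagged with probability tending to one. ∎

### A.2 Lower bound for two forgetting factors (Theorem 3 (ii))

Let $P$ and $Q$ be Bernoulli with parameters $p,q\in(0,1)$, and write $\mathrm{kl}(q,p)$ for their divergence. Let $T$ be a finite number larger than the supremum in the statement. We must show that $(1+3I)IT\ge\kappa$.

Index paths by age, $\xi_i=x_{t-i}$. With $\lambda\le\Lambda$, the space $W_t$ consists of the sequences
$$w_i=\beta(1-\Lambda)^i+\beta'(1-\lambda)^i .$$
Take $\nu\ge\max(n,L^2)$ so large that their norms are within a factor $1+o(1)$ of their norms over all $i\ge0$. Along a subsequence, $\lambda L\to a$ and $\Lambda L\to A$, with $0\le a\le A\le\infty$.

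By Hoeffding's inequality, with probability tending to one the path is *typical* at all lags $d=t-\nu\le TL$, in the following sense:

- in every interval of ages below $L\log L$, the number of ones is within $L^{3/4}$ of its mean;
- $|\langle w,\xi-\mathbb E\xi\rangle|\le L^{1/4}\|w\|$ for all $w\in W_t$.

Hence, whenever $\mathrm{kl}(q,p)\ge I$ and $L$ is large, some typical path $\xi$ is flagged at a lag $d\le TL$. By Lemma 9 and (1), there is $w\in W_t$ such that
$$\mathbb P\big(\langle w,X\rangle\ge\langle w,\xi\rangle\big)\le e^{-L}\quad\text{for every i.i.d. Bernoulli path }X.\tag{7}$$

**Step 1: $a=0$.** Suppose instead that $\lambda\ge a'/L$ for a fixed $a'>0$. Take $q$ small and $p<q$ with $\mathrm{kl}(q,p)=I$. By Fact C.2 we may assume $d\ge L/(2I)$.

Write $w_i=(1-\lambda)^iu(i)$, where $u(s)=\beta'+\beta\big(\frac{1-\Lambda}{1-\lambda}\big)^s$. The function $u$ is monotone and $|u'|$ is nonincreasing. Let $s_0$ minimise $|u|$ on $[0,d]$. One of the two outer thirds of $[0,d)$, call it $J$, is at distance at least $d/6$ from $s_0$, and $u$ has constant sign on it.

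For $i\in J$ and $s=\max(i,s_0)$, we have $|u(s)|\le|u(i)|$ and
$$\tfrac d6|u'(s)|\le|u(i)-u(s_0)|\le|u(i)| .$$
Thus $|u(j)|\le(1+6j/d)|u(i)|$ for $j\ge d$. Summing, for $K>T$,
$$\sum_{j\ge KL}|w_j|\le C(I,T,a')\,L\,e^{-a'K/2}\min_J|w_i| .$$

By typicality, $J$ contains at least $qd/4$ ones and at least $qd/4$ zeros. Flip $\lfloor qd/4\rfloor$ samples of $J$ in the direction that increases $\langle w,\xi\rangle$. For some $K=O(\log(1/q))$, the gain is at least the sum above.

Every path that agrees with the modified one at ages below $KL$ then belongs to the event in (7). This prescribed block has at most $2qKL$ ones. Under the Bernoulli law of parameter $q$, its probability is at least
$$q^{2qKL}(1-q)^{\lceil KL\rceil}=\exp\big(-O(q\log^2(1/q))\,L\big).$$
For small $q$ this contradicts (7).

**Step 2: $A<\infty$.** Suppose $A=\infty$. Fix a pair with $\mathrm{kl}(q,p)\ge I$, a small $\epsilon>0$, and $M=\lceil\epsilon L\rceil$. Force $X_i$ to be $1$ for all $i<M$ if $\beta\ge0$, and $0$ otherwise.

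By typicality, this raises the fast part of the inner product, relative to $\xi$, by at least a constant times $|\beta|M(1-\Lambda)^M$. The other ages can lower it by at most $|\beta|(1-\Lambda)^M/\Lambda$. Since $M\Lambda\to\infty$, the net change is nonnegative.

The slow part $v_i=\beta'(1-\lambda)^i$ satisfies $\|v\|_\infty=o(L^{-1/2})\|v\|$, because $a=0$. If $v\ne0$, draw the remaining $X_i$ independently with means $p+\epsilon\sqrt L\,v_i/\|v\|$. Then $\langle v,X-\xi\rangle$ has mean at least $(\epsilon-o(1))\sqrt L\|v\|$ and standard deviation at most $\|v\|$.

By Lemma 10, the event in (7) has probability at least $e^{-O(\epsilon)L}$ under $P$. For small $\epsilon$ this is a contradiction.

**Step 3: every way of imitating the change is costly.** We first note that $\|w\|_\infty\le(2+o(1))\sqrt\Lambda\,\|w\|$. Indeed, put $x=1-\Lambda$ and $y=1-\lambda$. The sequences with generating functions
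$$\frac{\sqrt{1-x^2}}{1-x\zeta}\qquad\text{and}\qquad\frac{\sqrt{1-y^2}}{1-y\zeta}\cdot\frac{\zeta-x}{1-x\zeta}$$
are orthonormal, and their span contains $w$ and all its shifts. The squares of their first entries sum to $1-x^2y^2\le4\Lambda$, which gives the bound.

Let $r:[0,\infty)\to(0,1)$ be piecewise continuous and bounded away from $0$ and $1$, with $r-p$ decaying exponentially. We claim that
$$\sum_iw_i\big(r(i/L)-\mathbb E\xi_i\big)=o(\sqrt L)\|w\|\quad\Longrightarrow\quad\int_0^\infty\mathrm{kl}(r(s),p)\,ds\ge1.\tag{8}$$
To see this, draw independent $X_i$ with means $r(i/L)+\epsilon\sqrt L\,w_i/\|w\|$. For small $\epsilon$ these stay away from $0$ and $1$. By typicality, the event in (7) then has probability tending to one. The divergence from the i.i.d. law $P$ is at most $L\big(\int\mathrm{kl}(r,p)+O(\epsilon)+o(1)\big)$. Apply Lemma 10 and let $\epsilon\to0$.

If $A=0$, the hypothesis of (8) holds with $r\equiv p$, which is absurd. So $0<A<\infty$. The two normalised exponentials are then asymptotically orthogonal, which gives $|\beta|=O(L^{-1/2})\|w\|$ and $|\beta'|=o(L^{-1/2})\|w\|$.

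Along a subsequence, $d/L\to T'\le T$. The hypothesis of (8) then holds as soon as $\int Ae^{-As}(r-p)\,ds=(1-e^{-AT'})(q-p)$. Shrinking $r$ towards $p$ lowers its cost. Therefore, with $\gamma=1-e^{-AT}$,
$$\int_0^\infty Ae^{-As}(r(s)-p)\,ds=\gamma(q-p)\quad\Longrightarrow\quad\int_0^\infty\mathrm{kl}(r(s),p)\,ds\ge1 .\tag{9}$$

**Step 4: the two extreme changes.** First let $q\to0$, with $p<q$ and $\mathrm{kl}(q,p)=I$. Then $p/q\to0$ and $q\log(1/p)\to I$. Take $r=p+\rho(q-p)\mathbf 1_{[0,\eta]}$ with $\rho=\gamma/(1-e^{-A\eta})$. Its cost tends to $\eta\rho I$. Letting $\eta\to0$ in (9) gives $I\gamma\ge A$.

Next take $p=I$ and $q$ small enough that $\mathrm{kl}(q,p)\ge I$. Let $r(s)=p\exp(fe^{-As})$, where $f<0$ solves $G'(f)=\gamma(q/p-1)$. This profile satisfies the hypothesis of (9), and
$$\int_0^\infty p\,h(r/p)\,ds=\frac pA\big(fG'(f)-G(f)\big)\le\frac IA\,G^*(-\gamma).$$
For $r\le p\le1/3$, we have $\mathrm{kl}(r,p)\le p\,h(r/p)+\frac{(r-p)^2}{1-p}\le(1+3p)\,p\,h(r/p)$. Hence $(1+3I)\,I\,G^*(-\gamma)\ge A$.

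Since $AT=-\log(1-\gamma)$, we have shown that
$$IT\ge\frac{-\log(1-\gamma)}{\gamma}\qquad\text{and}\qquad(1+3I)\,IT\ge\frac{-\log(1-\gamma)}{G^*(-\gamma)} .$$
The first bound increases with $\gamma$, the second decreases by Prop. 1, and both equal $\kappa$ at $\gamma=c$. ∎

### A.3 Lower bound for linear recursions (Theorem 8)

Code the two points by $\pm1$, and suppose that such a detector exists. Take $\varepsilon'>\varepsilon$ still below the bound in the statement, so that $\varepsilon'<1$. Assume $\Delta_0\le1/4$ and $(1+\varepsilon')(1-2\Delta_0)>1+\varepsilon$. Put
$$d_0=2L(1-2\Delta_0)/\Delta_0^2,\qquad t_0=n+\lceil Rd_0\rceil .$$

For $u\in(0,R]$, write $\bar u=\max(1,u)$. Consider a change of size $\Delta=\Delta_0/\sqrt{\bar u}$ at time $\nu=t_0-\lfloor ud_0\rfloor$. With probability tending to one, a time $t=\nu+d$ with $d\le(1+\varepsilon')\bar ud_0$ is flagged.

**Step 1: typical paths.** By Markov's inequality, with probability $1-O(1/L)$ the first $n$ samples are such that each of the $O(L)$ relevant times has conditional false-alarm probability at most $L^2e^{-L}$. Fix such samples. From now on, vectors are indexed by $(n,t]$, and $\chi$ is the indicator of $(\nu,t]$.

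Let $q=\lceil\sqrt L\rceil$. A flag requires $t-n>q$, since otherwise a single path would be too likely. For $w\in W_t$, let $H$ be the set of the $q$ coordinates with largest $|w_i|$, ties being broken by index. For $i\in H$, let $s_i\in\{\pm1\}$ be the sign of $w_i$, with $s_i=1$ if $w_i=0$. Let $v=w\mathbf 1_{H^c}$.

The pair $(H,s)$ is determined by the signs of the forms $w_i$ and $w_i\pm w_j$, so it takes $L^{O(k)}$ values (Fact C.4). Apply Hoeffding's inequality on $H$, and to an orthonormal basis of $W_t\mathbf 1_{H^c}$, and take a union bound. With probability tending to one, for all relevant $t$ and all $w\in W_t$,
$$\#\{i\in H:x_i\ne s_i\}\ge q/4,\qquad|\langle v,x-\Delta\chi\rangle|\le L^{1/8}\|v\| .\tag{10}$$

So some path $x$ satisfying (10) is flagged. By Lemma 9, there is $w\in W_t$ such that, for uniform signs $X$,
$$\mathbb P\big(\langle w,X-x\rangle\ge0\big)\le L^2e^{-L}.\tag{11}$$

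**Step 2: the weights approximate a window.** Let
$$\mathcal K=\{\mu:\|\mu\|_\infty\le\sqrt\Delta,\ \langle v,\mu\rangle\ge\Delta\langle v,\chi\rangle\}.$$
We show that every $\mu\in\mathcal K$ has a large norm. If $X_i=s_i$ on $H$, then (10) gives
$$\langle w,X-x\rangle\ge\tfrac q2\|v\|_\infty+\langle v,X-\Delta\chi\rangle-L^{1/8}\|v\| .\tag{12}$$

If $\frac q2\|v\|_\infty\ge2L^{1/8}\|v\|$, set $\mu'=0$. Otherwise set $\mu'=2L^{1/8}v/\|v\|$. In both cases $\|\mu'\|_\infty\le8L^{1/4}/q\to0$ and $\|\mu'\|\le2L^{1/8}$.

Draw the signs outside $H$ independently with means $\mu+\mu'$. The right side of (12) then has mean at least $L^{1/8}\|v\|$ and standard deviation at most $\|v\|$. By (6) and Lemma 10, the probability in (11) is at least
$$2^{-q}\exp\Big(-\frac{\|\mu\|^2}{2(1-\Delta)}-o(L)\Big).$$
Therefore $\|\mu\|^2\ge2L(1-2\Delta)\ge\Delta^2\bar ud_0$ for large $L$.

Now let $\mu$ be the point of least norm in $\mathcal K$. By the Lagrange conditions, it is obtained by clipping $\theta v$ at $\pm\sqrt\Delta$, for some $\theta\ge0$. Since $\Delta\chi\in\mathcal K$, the projection inequality gives
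$$\|\Delta\chi-\mu\|^2\le\Delta^2d-\|\mu\|^2\le\Delta^2(d-\bar ud_0)\le\Delta^2\varepsilon'\bar ud_0 .$$
In particular $d\ge\bar ud_0$, so $t\ge t_0$. At most $\|\mu\|^2/\Delta\le\Delta d$ coordinates are clipped. Outside them and $H$, the vector $\mu/\Delta$ agrees with $\theta w/\Delta\in W_t$.

Restrict to the coordinates $(n,t_0]$, and read a vector $w$ as the step function $s\mapsto w_{t_0-\lfloor sd_0\rfloor}$ on $[0,R)$. All the restrictions lie in one space $W$ of dimension at most $k$, which comes from $W_{t_0}$. Hence, for any finite set of values of $u$ and for $L$ large, there are $w_u\in W$ and sets $\mathcal E_u$ of measure at most $3R\Delta_0$ such that
$$\int_{[0,R)\setminus\mathcal E_u}\big(w_u-\mathbf 1_{[0,u]}\big)^2\le\varepsilon'\bar u .\tag{13}$$

**Step 3: singular values.** The measure $du/\bar u$ has total mass $\ell$ on $[0,R]$. Cut $[0,R]$ into $B$ intervals of mass $\ell/B$, with lengths $l_b$. On each of them $\bar u$ varies by a factor at most $e^{\ell/B}$, so
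$$\bar u/l_b\le Be^{\ell/B}/\ell\quad\text{on the }b\text{-th interval.}\tag{14}$$

Cut each interval into $N$ equal cells. Index rows by the right endpoints $u$ of the cells, and columns by points $s$ drawn uniformly, one in each cell. The matrix $(\mathbf 1_{s\le u})$ is the triangular matrix of ones, and $(w_u(s))$ has rank at most $k$. In both matrices, multiply the rows of interval $b$ by $(Nl_b)^{-1/2}$ and its columns by $(l_b/N)^{1/2}$.

By (13) and (14), the squared Frobenius distance over the entries with $s\notin\mathcal E_u$ has mean at most $\varepsilon'B^2e^{\ell/B}/\ell$. For fixed $N,B,R$, the probability that some entry has $s\in\mathcal E_u$ is $O(\Delta_0)$. So for some draw, the full squared distance is at most
$$(1+O(\Delta_0))\,\varepsilon'B^2e^{\ell/B}/\ell .$$

Subtract from each row its mean over each interval. This is an orthogonal projection, so it increases neither the rank nor the distance. It makes the triangular matrix block diagonal, each block having Gram matrix $N^{-2}(\min(i,j)-ij/N)$.

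For $1\le i,j<N$, the matrix $(\min(i,j)-ij/N)$ is the inverse of the Dirichlet second-difference matrix. The squared singular values of a block are thus
$$\frac{1}{4N^2\sin^2(\pi j/2N)}\ge\frac1{\pi^2j^2},\qquad1\le j<N .$$
By Fact C.5, there are integers $k_b\ge0$ with $\sum_bk_b\le k$ such that the squared distance is at least
$$\sum_{b=1}^B\ \sum_{k_b<j<N}\frac1{\pi^2j^2}\ge\frac1{\pi^2}\sum_b\Big(\frac1{k_b+1}-\frac1N\Big)\ge\frac1{\pi^2}\Big(\frac{B^2}{k+B}-\frac BN\Big).$$
For $N$ large and then $\Delta_0$ small, the two bounds contradict the choice of $\varepsilon'$. ∎

## B Technical proofs

### B.1 Proof of Prop. 1

The derivative $G'(f)=(e^f-1)/f-1$ increases from $-1$ to $\infty$. Hence $(G^*)'(y)=f$ when $y=G'(f)$.

Let $F(x)=G^*(e^{-x}-1)$ for $x\ge0$. Then $F'(x)=1-e^f$, where $(e^f-1)/f=e^{-x}$, and this increases from $0$ to $1$. So $F(x)/x$ is increasing, which is the last claim, and $F(x)\to\infty$. By strict convexity, $G^*(-\gamma)/\gamma$ thus increases from $0$ to $\infty$ on $(0,1)$. This defines $c$.

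For $y\ge-c$, let $H(y)=G^*(y)-c\,h(1+y/c)$. We have $H(-c)=H(0)=0$. With $y=G'(f)$, the derivative $H'(y)=f-\log(1+y/c)$ has the sign of
$$c(e^f-1)-G'(f)=(e^f-1)(c-\rho(f)),\qquad\rho(f)=\frac1f-\frac1{e^f-1}.$$
The number $\rho(f)$ is the mean of the density proportional to $e^{-fs}$ on $[0,1]$. It is strictly decreasing in $f$, with $\rho(0)=1/2$.

If $c\le1/2$, then $H$ would be strictly increasing on $[-c,0]$, which is impossible. So $c>1/2$, and $H$ increases on $[0,\infty)$. On $(-c,0)$, the derivative $H'$ changes sign at most once, from positive to negative. Thus $H\ge0$ everywhere.

This is the inequality for $\gamma=c$. For $\gamma>c$, use that $G^*(\gamma y)/\gamma$ is nondecreasing in $\gamma$. ∎

### B.2 Proof of Prop. 2

Let $p$ be the vector of cell probabilities. Extend the last $n$ samples to an infinite i.i.d. past, and let $\tilde z,\tilde z'$ be the corresponding averages. They are within $\ell_1$ distance $2(1-\lambda)^n$ of $z_t,z'_t$.

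The squared weights of $\tilde z'$ sum to at most $\lambda$, so $\mathbb E\|\tilde z'-p\|_1\le\sqrt{m\lambda}$. By Fact C.1, $\|z'_t-p\|_1\le\delta$ with probability at least $1-e^{-L-1}$. On this event $S_t\le D(\tilde z\|p)$.

Put $N=(1-\Lambda)/\Lambda$ and $w_i=(1-\Lambda)^i$, so that $w_i=N(w_{i-1}-w_i)$. Since $s\mapsto\varphi(sf_a)/s$ is nondecreasing, we have $\sum_{i\ge1}\varphi(w_if_a)\le NG(f_a)$. Using $\log y\le y-1$,
$$\log\mathbb E\,e^{N\langle f,\tilde z-p\rangle}\le\sum_{i\ge1}\sum_ap_a\varphi(w_if_a)\le N\sum_ap_aG(f_a).\tag{15}$$

Write $D(\tilde z\|p)=\sum_aD_a$, where $D_a$ is the supremum over $f_a$ in (4). If $ND(\tilde z\|p)\ge\bar L+m$, there are integers $n_a\ge0$ summing to $\bar L$ such that $ND_a>n_a$ whenever $n_a>0$. Fix these integers and the signs of the witnesses $f_a$. There are at most $(2\bar L+2)^m$ choices.

For a given sign, the condition on $\tilde z_a$ is an increasing union of half-lines, one for each witness. By monotone continuity, (15) and Markov's inequality, each choice has probability at most $e^{-\bar L}$. The total is at most $e^{-L-1}$, and $2e^{-L-1}\le e^{-L}$. ∎

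### B.3 Proof of Prop. 4

Initialise the registers at zero. Call a *test* a pair $(g,F)$, where $g(s,x)=\sum_je^{-a_js}f_j(x)$, the functions $f_j$ and $F$ are rational combinations of features, and for some $\eta>0$,
$$F\ge\Phi_g+\eta,\qquad\Phi_g(x)=\int_0^\infty(e^{g(s,x)}-1)\,ds .$$
Its score
$$S=\frac1L\sum_{i=0}^{t-1}g(i/L,x_{t-i})-z'_tF$$
is a linear function of the state once $m_L$ is large.

For an i.i.d. stream of law $P$ and $t\ge n$, we have $\log\mathbb E\,e^{\sum_ig(i/L,x_{t-i})}\le L(P\Phi_g+o(1))$, uniformly in $P$ and $t$. By Fact C.1 and $\lambda L\to0$, the event $z'_tF<PF-\eta/2$ has probability $o(e^{-L})$. Hence
$$\mathbb P(S>1)\le e^{-(1+\eta/2-o(1))L}+o(e^{-L})=o(e^{-L}),$$
again uniformly.

Enumerate the tests, and flag $t$ when one of the first $N_L$ scores exceeds $1$. If $N_L\to\infty$ slowly enough, this is a linear detector satisfying (1).

At lag $\lfloor TL\rfloor$ after a change, $S$ converges in probability, uniformly in $\nu\ge n$, to $\Theta(g)-P(F-\Phi_g)$, where
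$$\Theta(g)=\int_0^T(Q-P)g\,ds-\int_0^\infty P\varphi(g)\,ds .$$
It remains to find a test for which this limit exceeds $1$.

First allow the $f_j$ to be constant on the cells of a finite partition. Optimising cell by cell, (5) and Fact C.3 give some $g$ with $\Theta(g)>1$. If a cell is charged by $Q$ only, take a large multiple of $e^{-a_1s}$ on it.

The closed span of the features is stable under composition with continuous functions. By the monotone class theorem it is dense in $L^1(P+Q)$. So the $f_j$ are bounded almost everywhere limits of rational combinations of features. By dominated convergence, we may replace them by such combinations and keep $\Theta(g)>1$.

Finally, $\Phi_g$ is a continuous function of the $f_j$, so it lies in the closed span. Thus $F-\Phi_g$ can be made uniformly small. ∎

### B.4 Proof of Theorem 5

**Lemma 11 (Uniform approximation of the likelihood ratio).** *There is an absolute constant $C_0$ such that (5) holds for $V=\operatorname{span}\{e^{-js}:1\le j\le N\}$ and every $T\in[1,2]$, with $\theta=T-C_0/N$.*

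*Proof.* We use a Jackson kernel. Let $N'$ be the largest odd integer with $4N'-3\le N$, and let $T'\in[1/2,2]$. Let $K$ be the probability density on $[0,1]$ proportional to
$$\big(\sin(N'\arcsin v)/v\big)^4,\qquad v=y-e^{-T'} .$$
It is a polynomial in $y$ of degree $4N'-4$. The ratio in brackets is at most $\min(N',1/|v|)$ in absolute value, and at least $2N'/\pi$ for $|v|\le1/N'$. Hence $K(y)\le CN(1+N|v|)^{-4}$.

The function $u_{T'}(s)=\int_0^{e^{-s}}K$ therefore lies in $V$, takes values in $[0,1]$, and satisfies
$$|u_{T'}(s)-\mathbf 1_{s\le T'}|\le C(1+N|s-T'|)^{-3}.\tag{16}$$
For $s\le3$ this follows from $|e^{-s}-e^{-T'}|\ge e^{-3}|s-T'|$. For $s>3$ it follows from $u_{T'}(s)\le CN^{-3}e^{-s}$.

The difference between $Th(r)$ and the expression in braces in (5) is
$$\mathrm{Loss}(g)=\int_0^Tr\,\varphi(g-\log r)+\int_T^\infty\varphi(g),$$
where the first integrand is read as $e^g$ when $r=0$. We must find $g$ with $\mathrm{Loss}(g)\le C_0h(r)/N$.

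*Case $r\ge1/e$.* Take $g=u_T\log r$. By convexity, the two integrands are at most $(1-u_T)h(r)$ and $u_T\,(r-1-\log r)$. Comparing second derivatives gives $r-1-\log r\le e\,h(r)$. Conclude with (16).

*Case $r<1/e$.* Here $h(r)\ge1-2/e$, so a loss $O(1/N)$ suffices. Put $M=\min(\log(1/r),N/2)$ and
$$g=-\int_0^Mu_{T-y/N}\,dy .$$
Then $-M\le g\le0$. With $x=N(T-s)$, (16) gives
$$|g(s)+\min(M,x_+)|\le C\big(1+\operatorname{dist}(x,[0,M])\big)^{-2}.$$
For $s>T$, we have $\varphi(g)\le|g|$, whose integral is $O(1/N)$. For $s<T$, the integrand is at most $e^g-r\le(e^g-e^{-M})+e^{-N/2}$. The bracket is at most $Ce^{-x}$ for $x\le M$, and at most $C(1+x-M)^{-2}$ for $x>M$. This part of the loss is also $O(1/N)$. ∎

*Proof of (i).* Take $N=\lfloor(k-1)/(\lceil\log_2R\rceil+2)\rfloor$, which is at least $2C_0$ if $C$ is large. Use the rates $j/\sigma$, for $1\le j\le N$ and $\sigma=2^i/(RI)$ with $0\le i\le\lceil\log_2R\rceil+1$.

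By rescaling Lemma 11, (5) holds with $\theta=T(1-C_0/N)$ for all $T\in[1/(RI),4/I]$. Prop. 4 then gives $\mathcal T(P,Q)\,\mathrm{KL}(Q\|P)\le(1-C_0/N)^{-1}=1+O(\ell/k)$.

*Proof of (ii).* With $B=\lceil\ell\rceil\le k$, the bound in Theorem 8 is at least $\ell/(2e\pi^2k)$. Choose $\Delta_0$ with $\mathrm{KL}(Q_{\Delta_0}\|P)=RI$, and apply that theorem, decreasing $R$ slightly if $R>1$. By (6), for small $I$ all the pairs involved have divergence in $[I,RI]$, and they satisfy $1/\mathrm{KL}\le2/\Delta^2$. ∎

### B.5 Proof of Prop. 7

Let $\mathcal B(\zeta)=\prod_j(\zeta-a_j)/(\zeta+\bar a_j)$, and let $\sigma$ be the function with Laplace transform $\mathcal B(\zeta)/\zeta$.

By Fact C.6, the unit vectors orthogonal to $V$ are those with transform $\mathcal B\hat f$, where $\|f\|_2=1$. The integral of such a vector over $[0,T]$ is $\int_0^T\sigma(T-s)f(s)\,ds$. Maximising over $f$,
$$E(T)=\int_0^T\sigma(t)^2\,dt,$$
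which is nondecreasing in $T$.

For $t>0$, write $\sigma(t)=\frac1{2\pi i}\int e^{\zeta t}\mathcal B(\zeta)\,d\zeta/\zeta$. We take a contour that follows the imaginary axis for $|\operatorname{Im}\zeta|\ge\Omega$, and makes a detour to the right of the origin in between.

Since $|\mathcal B|=1$ on the axis, Plancherel's identity shows that the two half-lines contribute a function of squared $L^2(\mathbb R)$ norm $1/(\pi\Omega)$.

On the detour, write $\zeta=x+i\omega$ and $a_j=\alpha_j+i\beta_j$. The inequality $\operatorname{artanh}y\ge y$ gives
$$|\mathcal B(\zeta)|\le e^{-x\vartheta(\zeta)},\qquad\vartheta(\zeta)=\sum_j\frac{2\alpha_j}{x^2+\alpha_j^2+(\omega-\beta_j)^2}.$$

Below we take $\Omega=N/u$, with $N$ of order $k$, and arrange that $\vartheta\ge(1+2\eta)u$ on the detour. Then $|e^{\zeta t}\mathcal B(\zeta)|\le e^{-\eta ux}$ there, for $t\le(1+\eta)u$. We will check that the detour contributes $O(1/N)$, uniformly in such $t$ and in $u\in[1,R]$. It follows that
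$$E((1+\eta)u)\le(1+o(1))\frac{u}{\pi N}.\tag{17}$$

**Complex rates.** Put $N=\pi(k-2)/((1+\eta)(1+3\eta)\ell)$ and $N_1=(1+\eta)N$. On $[-N_1,N_1]$, consider the density
$$\rho(\beta)=\frac{1+3\eta}{2\pi}\min\Big(R,\frac{N_1}{|\beta|}\Big),$$
whose total mass is $k-2$. Let $\alpha_j=\sqrt N$, and let the $\beta_j$ be the points where $\int_0^\beta\rho$ is an integer. There are at most $k-1$ of them.

The detour follows three sides of the rectangle $0\le x\le N^{1/4}$, $|\omega|\le\Omega$. Within distance $\eta N/R$ of any such $\omega$, we have $\rho\ge(1+3\eta)u/(2\pi)$. Comparing the sum with an integral gives $\vartheta\ge(1+3\eta-o(1))u$.

The horizontal sides contribute $O(1/\Omega)$, and the vertical side contributes $O(Ne^{-\eta N^{1/4}})$. So (17) holds. It gives the claim, since $(1+\eta)(1+3\eta)<1+7\eta$.

**Real rates.** Put
$$\epsilon=\frac{\log R+2M}{k-2},\qquad N=\frac{\epsilon^{-1}\int_{-M}^M\operatorname{sech}-1}{1+2\eta},\qquad a_j=Ne^{M-j\epsilon}\quad(0\le j\le k-2).$$
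The detour is the half-circle $|\zeta|=\Omega$. On it, $\vartheta=\Omega^{-1}\sum_j\operatorname{sech}\log(a_j/\Omega)$. The points $\log(a_j/\Omega)$ form a grid of step $\epsilon$ that covers $[-M,M]$, so $\vartheta\ge(1+2\eta)N/\Omega=(1+2\eta)u$.

The detour contributes at most $\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\eta N\cos\phi}\,d\phi=O(1/N)$. Again (17) gives the claim. ∎

### B.6 Proof of Theorem 6

**Upper bound.** Let $V$ be given by Prop. 7, and write its conclusion as $E((1+\eta)u)\le\varepsilon u$. Put $d_0=2L/\Delta_0^2$.

Keep the slow average $z'_t$, and the real and imaginary parts of the recursions $y^j_t=e^{-a_j/d_0}y^j_{t-1}+\Psi(x_t)$, all started at zero. A conjugate pair of rates uses two registers and a real rate uses one, so there are at most $k$ in all. For $g\in V$, the vector
$$U_t^g=\frac1{d_0}\sum_{i=0}^{t-1}g(i/d_0)\Psi(x_{t-i})-\Big(\int_0^\infty g\Big)z'_t$$
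is a linear function of the state.

Let $\epsilon=k^{-2}$. Take a finite grid in $[1,R]$ that contains both endpoints, with consecutive ratios at most $1+\epsilon$. For $u$ in the grid, put $T_u=(1+\varepsilon+4\epsilon)u$, and let $g_u$ be the projection of $\mathbf 1_{[0,T_u]}$ on $V$. For large $k$ we have $T_u\le(1+\eta)u$, and hence
$$\int_0^{T_u}g_u=\|g_u\|_2^2=T_u-E(T_u)>(1+\epsilon)^2u .\tag{18}$$
Flag $t\ge n$ when $\|U_t^{g_u}\|>(1+\epsilon)\Delta_0\|g_u\|_2$ for some $u$ in the grid. The no-alarm region is convex.

For an i.i.d. stream and any weights $w_i$, Fact C.1 and the bound on the diameter give
$$\mathbb P\Big(\Big\|\sum_iw_i(\Psi(x_i)-P\Psi)\Big\|\ge(\sqrt2+y)\|w\|_2\Big)\le e^{-y^2/2}.$$
Applied to $z'_t$, this shows that any fixed deviation from $P\Psi$ has probability $o(e^{-L})$. The weights $g_u(i/d_0)/d_0$ have norm $(1+o(1))\Delta_0\|g_u\|_2/\sqrt{2L}$. So each of the finitely many tests fires with probability $o(e^{-L})$, uniformly in $P$, and (1) holds.

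Now let $d_\Psi(P,Q)^2=\Delta_0^2/u'$ with $u'\in[1,R]$, and pick $u$ in the grid with $u'\le u\le(1+\epsilon)u'$. At lag $\lfloor T_ud_0\rfloor$, the norm $\|U_t^{g_u}\|$ converges in probability to $d_\Psi(P,Q)\|g_u\|_2^2$. By (18), this exceeds the threshold. Therefore
$$\mathcal T(P,Q)\le(1+\epsilon)(1+\varepsilon+4\epsilon)\frac2{d_\Psi(P,Q)^2}.$$
Let $k\to\infty$, then $\eta\to0$, and optimise over $M$ in the real case.

**Lower bound.** Choose two points with $\|\Psi(x)-\Psi(x')\|=2\rho$ and $\rho\ge1-k^{-2}$. Then $d_\Psi(P,Q_\Delta)=\rho\Delta$. Apply Theorem 8 with $B=\lceil\sqrt k\rceil$. ∎

## C Third-party technical results

**Fact C.1 (McDiarmid and Hoeffding [25, Th. 6.2]).** Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$-th one is changed. Then $\mathbb P(Z-\mathbb EZ\ge y)\le\exp(-2y^2/\sum_ic_i^2)$ for $y>0$.

**Fact C.2 (Information bound [3]).** If $T\,\mathrm{KL}(Q\|P)<1$, the $\mathbb P_\nu$-probability of a flag in $(\nu,\nu+TL]$ tends to zero, uniformly in $\nu\ge n$.

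Indeed, for some $\eta>0$, the log-likelihood ratio of these samples is below $(1-\eta)L$ with probability tending to one. On this event, a flag has probability at most $e^{(1-\eta)L}\,TL\,e^{-L}$.

**Fact C.3 (Divergence on partitions [26]).** Along nested finite partitions that generate the Borel sets, the KL divergence between the cell probabilities increases to $\mathrm{KL}(Q\|P)$.

**Fact C.4 (Sign patterns).** A family of $M$ linear forms on a space of dimension $k$ has at most $(2M+1)^k$ sign patterns in $\{-1,0,1\}^M$.

**Fact C.5 (Eckart–Young).** The squared Frobenius distance from a matrix to the matrices of rank at most $k$ is the sum of all but its $k$ largest squared singular values.

**Fact C.6 (Paley–Wiener and Blaschke factorisation [27]).** The Laplace transform is unitary from $L^2(0,\infty)$ onto the Hardy space $H^2$ of the right half-plane, with squared norm $\frac1{2\pi}\int|F(i\omega)|^2d\omega$. Multiplication by a finite Blaschke product with distinct zeros $a_j$ is an isometry from $H^2$ onto the functions of $H^2$ that vanish at all the $a_j$.
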